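# Towards Understanding Upstream Motion in River-Valley Loss Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the river-valley picture of pretraining, an optimizer bounces between steep walls while being carried down a flat river. Lu et al. proved such tracking for heavy-ball momentum, started at rest on the river, up to a largest tolerable learning rate. We ask whether an optimizer that stays in the valley must move downstream, and show that it need not. In a valley whose cross-section twists along a straight river, we determine the long-run motion beyond the threshold. The iterates first outrun the river. At a larger learning rate they reverse and climb it forever, from nearly every initialization. This happens for every momentum parameter, including zero, and with an arbitrarily small spinning constant. Momentum can also climb *below* the threshold. We determine, up to absolute constants, the smallest Hessian perturbation of a straight valley that permits climbing. It shrinks by the factor $(1+\beta)/(1-\beta)$ that momentum gains in learning rate. Finally, we bound the rate of ascent on arbitrary losses with Lipschitz Hessian, and show that twisted valleys attain the bound up to a constant.

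## 1 Introduction

Large learning rates are often justified by the shape of the loss. Wen et al. [1] model it as a valley with a flat, slowly turning river at the bottom. Oscillation across the valley raises the observed loss, but progress along the river continues underneath. Lu et al. [2] show that heavy-ball momentum enlarges the tolerable learning rate in this model by the factor $(1+\beta)/(1-\beta)$, and that the speed along the river remains proportional to the learning rate.

These results suggest two possible outcomes: the iterates explode across the valley, or they move downstream. The spinning of the Hessian enters only as an error term. We study what that term can do:

> *If the iterates stay in the valley, must they move downstream?*
> *If not, how fast can they climb, and does momentum make climbing easier?*

### 1.1 Our Contributions

**Reversal beyond the threshold.** We introduce a three-dimensional valley whose sharp eigenvectors, with eigenvalues $\lambda\pm\varepsilon$, rotate along a straight river. Theorem 4.1 gives its global phase diagram for small $\varepsilon/\lambda$. For GD, the iterates move downstream when $\eta<2/\lambda$, move upstream when $2/\lambda<\eta<2/(\lambda-\varepsilon)$, and explode only beyond that. To leading order, the upstream speed does not depend on the slope of the river.

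**The price of momentum.** Theorem 4.2 determines the smallest Hessian perturbation that reverses the motion in the simplest valley. It is tight up to absolute constants for every momentum parameter and every stable learning rate.

**An optimal bound on ascent.** On any loss with $\rho$-Lipschitz Hessian, a confined trajectory with steps of length $D$ gains on average at most $\eta\rho^2D^4/64$ in loss per step (Theorem 4.3). Attracting orbits attain this order.

**Paper outline.** Sections 2 and 3 give the setting and recall the tracking theorem. Section 4 states the results and Section 5 the key lemmas. The appendices contain the proofs.

### 1.2 Related Works

**Large learning rate training.** At the edge of stability, oscillations push the iterates toward lower sharpness [3]. The central flow [4] models this by a projected gradient flow, along which the loss cannot increase. Rod flow [5] and Berthier's multiscale expansion [6] keep the oscillation as a dynamical variable, and Berthier reports persistent fluctuations when two eigenvalues are critical. Our separation of a slow drift from an alternating oscillation follows these works. To our knowledge, sustained ascent in a valley has not been established before.

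**Theoretical analysis of momentum.** Heavy ball can cycle on strongly convex losses [7, 8], and can diverge by parametric resonance when the data vary periodically [9]. Our orbits are relatives of the rotating cycles of [8]. The difference is that they drift, and the drift supplies the periodic forcing. Our energy function is a Störmer–Verlet-type modified energy. Orvieto [10] analyzes heavy ball through the fact that such an energy changes by a trapezoidal-rule error. We use a cancellation between consecutive errors.

**Rotation and divergence.** Prescribed rotation can stabilize a linear system of negative trace [11]. Our upstream regime has positive trace, so its stability depends on feedback. Patel and Berahas [12] make the loss unbounded along GD when the gradient is not globally Lipschitz. In Theorem 4.1 the Hessian is nearly constant on the whole region visited.

## 2 Preliminaries

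**Notations.** Norms are Euclidean or operator norms. We write points of $\mathbb R^3$ as $w=(x,z)\in\mathbb R\times\mathbb C$.

### 2.1 Twisted Valley: Setups and Key Properties

A *river* is a curve on which $\nabla L$ is parallel to the flattest eigenvector of $\nabla^2L$. The *reference flow* is gradient flow restricted to the river.

**Definition 2.1 (Twisted valley).** For $g,\omega>0$ and $0<\varepsilon<\lambda$, let
$$L(x,z)=-gx+\frac\lambda2|z|^2+\frac\varepsilon2\operatorname{Re}\big(e^{-2i\omega x}z^2\big).$$

The river is the line $z=0$, and the reference flow is $\dot x=g$. On the river the Hessian has eigenvalues $0$ and $\lambda_\pm=\lambda\pm\varepsilon$. On the tube $\mathcal U_R=\{\omega|z|<R\}$,
$$\|\nabla^2L-\operatorname{diag}(0,\lambda,\lambda)\|\le2\varepsilon(1+R^2),\qquad \|\nabla^3L\|\le6\varepsilon\omega(1+R^2).\tag{1}$$

Appendix C proves (1). It also shows that, for small $\varepsilon/\lambda$, the eigengap, slow-spinning and uniqueness assumptions of [2] hold on $\mathcal U_R$ with spinning constant $\kappa=O_R(\varepsilon/\lambda)$. We omit their condition on the radius of the neighborhood, because no loss satisfies it as written. We prove confinement directly.

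### 2.2 Gradient Descent with Heavy-Ball Momentum

For $\eta>0$ and $\beta\in[0,1)$, the iteration is
$$m_{k+1}=\beta m_k+(1-\beta)\nabla L(w_k),\qquad w_{k+1}=w_k-\eta m_{k+1}.\tag{GD-M}$$
GD is the case $\beta=0$. Put
$$\alpha=\eta(1-\beta),\qquad b=\frac{1-\beta}{1+\beta},\qquad \lambda_c=\frac2{b\eta}.$$
With $w_{-1}=w_0+\eta m_0$, the iteration becomes
$$w_{k+1}-(1+\beta)w_k+\beta w_{k-1}=-\alpha\nabla L(w_k).\tag{2}$$
A quadratic mode is stable exactly when its curvature lies in $(0,\lambda_c)$.

## 3 Review: What Happens Below the Threshold?

Let $\gamma_{\max}$ bound the sharp curvature and $\gamma_{\rm flat}$ the flat curvature. Informally, the main theorem of [2] assumes that $\gamma_{\max}$ is below $\lambda_c$ by a small margin, that $\kappa$ is small in terms of $1-\beta$, and that GD-M starts at rest on the river. It concludes that each step advances the reference flow by time $\eta(1+O_\beta(\kappa+\eta\gamma_{\rm flat}))$.

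In our notation the *river velocity* $(x_{k+1}-x_k)/\eta$ is then close to $g$. That theorem does not address larger learning rates or other initial states, and our proofs do not use it.

## 4 Analysis of Upstream Motion in River-Valley

### 4.1 Main Theory: Reversal, Its Cost, and Its Speed

Besides $\beta$, the twisted valley has three dimensionless parameters:
$$a=\frac{\lambda-\lambda_c}{\varepsilon},\qquad s=\frac{\omega g}{\varepsilon},\qquad h=\eta\varepsilon .$$
The parameter $a$ increases with $\eta$, and the river loses stability in the quadratic sense at $a=-1$. Letting $h\to0$ with $\beta,a,s$ fixed sends $\kappa\to0$. For $|a|<1$, define
$$v_*=\frac{\sqrt{(\lambda_+-\lambda_c)(\lambda_c-\lambda_-)}}{\omega}=\frac\varepsilon\omega\sqrt{1-a^2}.$$

**Theorem 4.1 (Phase diagram).** *Fix $\beta\in[0,1)$, $s>0$, and $a$ in one of the regimes below. There is an open set $\Omega\subset\mathbb C$ of full measure with the following property. For each compact $K\subset\Omega$ there are $h_0,R>0$ such that, if*
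$$h\le h_0,\qquad m_0=0,\qquad \omega e^{-i\omega x_0}z_0\in K,$$
*then GD-M stays in $\mathcal U_R$ and its river velocity converges to a limit $v_\infty$:*

| Regime | Condition | $v_\infty$ |
|---|---|---|
| (i) follows the river | $a<0$ and $a^2+s^2>1$ | $g$ |
| (ii) outruns the river | $a<0$ and $a^2+s^2<1$ | $(1+O(h))\,v_*$, where $v_*>g$ |
| (iii) climbs the river | $0<a<1$ | $-(1+O(h))\,v_*$ |

*In each case $\omega^2|z_k|^2\to1-g/v_\infty+O(h)$. In (iii), $L(w_k)$ tends to $+\infty$ linearly in $k$.*

*If each gradient carries an arbitrary error of norm at most $\nu g$, with $\nu\le h_0$, then the iterates still stay in $\mathcal U_R$, and all limit points of the river velocity are within $O(\nu g)$ of $v_\infty$.*

*Finally, for exact GD-M with $a>1$, $m_0=0$ and $z_0\ne0$, the distance $|z_k|$ grows exponentially for every $h>0$.*

The constants depend on $\beta,a,s,K$. If $\omega e^{-i\omega x_0}z_0$ is drawn from any fixed density, the conclusions hold with probability tending to one as $h\to0$.

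We next consider stable learning rates. Let $L_0=-gx+\frac\lambda2|z|^2$ with $0<\lambda<\lambda_c$. Define the *reversal radius* $\delta_\star$ as the infimum of those $\delta$ for which there are a tube $\mathcal U=\{|z|<r\}$ and a smooth loss $L$ on it such that:

- $L=L_0$ and $\nabla L=\nabla L_0$ on the river;
- $\|\nabla^2L-\nabla^2L_0\|\le\delta$ on $\mathcal U$;
- some GD-M trajectory for $L$ stays in $\mathcal U$ and has $x_k\to-\infty$.

**Theorem 4.2 (Reversal radius).** *For all $\beta\in[0,1)$, $\eta,g>0$ and $0<\lambda<\lambda_c$,*
$$\tfrac12\Lambda\le\delta_\star\le100\,\Lambda,\qquad \Lambda=\min\Big\{\lambda_c-\lambda,\ \frac1\eta\sqrt{1-\lambda/\lambda_c}\Big\}.$$
*The upper bound is realized by twisted valleys in which an open set of states $(w_0,m_0)$ climbs at a linear rate.*

The last theorem holds in every dimension, so it also covers curved rivers.

**Theorem 4.3 (Ascent bound).** *Let $L$ have bounded gradient and $\rho$-Lipschitz Hessian on an open convex set $\mathcal U\subset\mathbb R^d$. Suppose GD-M stays in $\mathcal U$, and let $D=\limsup_k\|w_{k+1}-w_k\|$. Then, for every $\eta$ and $\beta$,*
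$$\limsup_{k\to\infty}\frac{L(w_k)}k\le\frac{\eta\rho^2D^4}{64}.$$
*If $\inf_{\mathcal U}\|\nabla L\|>\frac3{8b}\rho D^2$, the left side is negative. The first bound is optimal up to an absolute constant. For each fixed $\beta$, the slope condition is optimal up to a constant.*

### 4.2 Theoretical Predictions

**The mean sharpness sets the direction.** In Theorem 4.1, the direction changes when the mean of the two sharp eigenvalues crosses $\lambda_c$. Explosion waits for the smaller one. In regime (iii) the sharpness exceeds $\lambda_c$ at every point, so there is no flatter region to which the iterates could retreat. The statement on gradient errors shows that the ascent survives small perturbations that break the symmetry of the valley.

**Momentum trades robustness for speed.** Run GD-M at a fixed fraction $\lambda/\lambda_c$ of its largest tolerable learning rate. The gain in speed over GD is $(1+\beta)/(1-\beta)$, while Theorem 4.2 gives
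$$\frac{\delta_\star}\lambda\asymp\frac{1-\beta}{1+\beta}.$$

**An example below the threshold.** Take $\beta=0.9$, so that $\eta\lambda_c=38$, and set
$$\eta\lambda=28.5,\qquad\eta\varepsilon=\sqrt3/2,\qquad\eta\omega g=\pi/3.$$
The sharp eigenvalues differ from their mean by about 3%. There is an attracting orbit with river velocity exactly $-g$. It lies in a tube throughout which $\eta\|\nabla^2L\|<35$. Appendix B.1 verifies this.

## 5 Proof Outline, Key Challenges, and Technical Novelty

**Co-rotating coordinates.** Define
$$\zeta_k=(-1)^k\omega z_k,\quad u_k=e^{-i\omega x_k}\zeta_k,\quad \xi_k=e^{-i\omega x_k}\frac{\zeta_k-\beta\zeta_{k-1}}{1-\beta},\quad v_k=\frac{\omega(x_k-x_{k-1})}h.$$
The river velocity is $\varepsilon v_{k+1}/\omega$. The gradient is
$$\partial_xL=-g+\varepsilon\omega\operatorname{Im}(e^{-2i\omega x}z^2),\qquad\nabla_zL=\lambda z+\varepsilon e^{2i\omega x}\bar z.$$
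Since $\alpha\lambda_c=2(1+\beta)$, equation (2) gives
$$\zeta_{k+1}-(1+\beta)\zeta_k+\beta\zeta_{k-1}=(1-\beta)h\big(a\zeta_k+e^{2i\omega x_k}\bar\zeta_k\big).\tag{3}$$
With $V(u)=s-\operatorname{Im}u^2$, we obtain the exact autonomous system
$$\begin{aligned}v_{k+1}&=\beta v_k+(1-\beta)V(u_k),\\ \xi_{k+1}&=e^{-ihv_{k+1}}\big(\xi_k+h(au_k+\bar u_k)\big),\\ u_{k+1}&=(1-\beta)\xi_{k+1}+\beta e^{-ihv_{k+1}}u_k.\end{aligned}\tag{4}$$

### 5.1 Proof Outline and Key Challenges

For small $h$, the variables $u_k$ and $v_k$ relax to $\xi_k$ and $V(\xi_k)$. The variable $\xi_k$ then follows the planar equation
$$\dot u=F(u):=au+\bar u-iV(u)u,\tag{5}$$
which does not involve $\beta$. We classify its solutions and transfer the result to (4) for all time. The main difficulty is that (5) need not confine every solution. We use a Lyapunov function on one side of the curve $V=0$ and an area argument on the other.

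Below the threshold we need $h$ of order one, so we solve for exact orbits instead. An energy inequality gives the matching impossibility results.

### 5.2 Key Lemmas and Technical Novelties

**Lemma 5.1 (Global planar dynamics).** *In regimes (i)–(iii), almost every solution of (5) converges to a hyperbolic sink. In (i) the sink is $0$. In (ii) and (iii) it is one of two points $\pm u_*$, where*
$$V(u_*)=-\operatorname{sgn}(a)\sqrt{1-a^2},\qquad|u_*|^2=1-s/V(u_*).$$

**Lemma 5.2 (Exact corkscrew orbits).** *Let $\theta,p\in\mathbb R$ and $I>0$, and write $c=\cos\theta$, $n=\sin\theta$. Suppose*
$$\eta\lambda=\frac{1+c}b-p,\qquad\eta\varepsilon=\sqrt{p^2+n^2},\qquad\eta\omega g=\theta-In.$$
*Then GD-M has an orbit with $x_{k+1}-x_k=\theta/\omega$ and $\omega^2|z_k|^2=I$. Suppose also that both roots of*
$$q(\ell)=(\ell+2bIp)(\ell-2bpc-2n^2)+4b^2Ic(p^2+n^2)$$
*lie in $(0,2)$. Then the orbit is attracting: from all nearby initial states, $x_{k+1}-x_k$ and $\omega^2|z_k|^2$ stay close to these values and converge to them.*

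For a general loss, put $g_k=\nabla L(w_k)$, $\Delta_k=w_k-w_{k-1}$, $\bar\Delta_k=(\Delta_k+\Delta_{k+1})/2$, and
$$\Psi_k=\frac{L(w_k)+L(w_{k-1})}2-\frac14\langle g_k-g_{k-1},\Delta_k\rangle+\frac{\lambda_c}8\|\Delta_k\|^2.$$

**Lemma 5.3 (Energy inequality at any learning rate).** *If GD-M stays in an open convex set on which $L$ is $C^2$, then for $k\ge1$,*
$$\Psi_{k+1}-\Psi_k\le-\frac1\eta\|\bar\Delta_k\|^2+e_k\|\bar\Delta_k\|.$$
*If the Hessian is $\rho$-Lipschitz, we may take $e_k=\frac\rho4\max\{\|\Delta_k\|,\|\Delta_{k+1}\|\}^2$. If it is within $\delta$ of a constant matrix, we may take $e_k=\frac\delta2(\|\Delta_k\|+\|\Delta_{k+1}\|)$.*

## 6 Conclusions

Staying in a valley does not guarantee progress along its river. Oscillations between twisting walls can propel GD upstream, and momentum allows this at stable learning rates.

The results have three limits. The window in Theorem 4.1 has relative width $O(\kappa)$, so it concerns two eigenvalues close to the edge of stability. Below the threshold we prove only local attraction, from nonzero momentum. We have run no experiments, and whether the effect occurs in neural network training is open.

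## A Key Proofs of the Main Theorem

### A.1 Proof of Lemma 5.1

**Step 1: Identities and equilibria.** Write $u^2=Ie^{i\psi}$, so that $V=s-I\sin\psi$. Equation (5) becomes
$$\dot I=2I(a+\cos\psi),\qquad\dot\psi=-2(V+\sin\psi)=2\big((I-1)\sin\psi-s\big).\tag{6}$$
In particular, solutions exist for all time. Direct differentiation gives
$$\operatorname{div}F=2(a+I\cos\psi),\qquad\dot V=V\operatorname{div}F-2as.\tag{7}$$

At the origin, $F'$ has trace $2a$ and determinant $a^2+s^2-1$. The origin is therefore a sink in (i) and a saddle in (ii).

A nonzero equilibrium has $\cos\psi=-a$, $V=-\sin\psi=\pm\sqrt{1-a^2}$ and $I=1-s/V>0$. There the Jacobian of (6) has trace $2as/V$ and determinant $4IV^2$. It is a sink exactly when $aV<0$.

If $a\le-1$, then $\dot I\le0$. Equality with $I>0$ requires $\cos\psi=1$, where $\dot\psi=-2s\neq0$. LaSalle's principle gives $u\to0$. From now on, $0<|a|<1$.

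On $V=0$ we have $a\dot V=-2a^2s<0$. A solution that reaches $\{aV\le0\}$ therefore enters $\{aV<0\}$ and stays there.

**Step 2: A Lyapunov function.** On $\{V<0\}$ we have $\sin\psi>s/I$, and we take $\psi\in(0,\pi)$. On $\{V>0\}$ we lift $\psi$ continuously along each nonzero solution. Define
$$E=I-\log|V|-a\int_{\pi/2}^{\psi}\frac{N(\phi)}{\sin^2\phi}\,d\phi,\qquad N(\phi)=\begin{cases}s+\sin\phi,&V<0,\\ \min\{s+\sin\phi,0\},&V>0.\end{cases}$$
The integrand is taken to be zero where $N=0$. By (6) and (7),
$$\frac d{dt}(I-\log|V|)=2a\Big(I-1+\frac sV\Big)=\frac{2aI(V+\sin\psi)}V.\tag{8}$$
Where $N=s+\sin\psi$, the identity $I\sin^2\psi+V(s+\sin\psi)=s(V+\sin\psi)$ gives
$$\dot E=\frac{2as\,(V+\sin\psi)^2}{V\sin^2\psi}.$$

In the remaining case, $V>0$ and $\sin\psi>-s$, and $\dot E$ equals (8). Here $V+\sin\psi>0$. This is clear if $\sin\psi\ge0$, and otherwise it follows from $V\ge s$. In all cases, for $u\ne0$,
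$$aV\dot E\ge0,\quad\text{with equality only if }\dot\psi=0.\tag{9}$$

On $\{V<0\}$ the integral equals $\log\tan(\psi/2)-s\cot\psi$. Using $\sin\psi>s/I$, we get
$$\big|E-(I-\log|V|)\big|\le|a|\big(I+\log(2I/s)\big).\tag{10}$$

**Step 3: Convergence in $\{aV<0\}$.** Here $E$ is non-increasing. We first show that each solution stays in a compact subset of this region.

If $a>0$, this follows from (10) and $|V|\le I$.

If $a<0$, note that $\dot\psi=-2s$ at multiples of $\pi$, so $\psi(t)$ is bounded above. The term $-a\int N/\sin^2$ is a non-increasing function of $\psi$, and is therefore bounded below. Thus $I-\log V$ is bounded above, and $V\le s+I$ gives compactness.

In both cases $E$ is bounded below, so $\int|\dot E|\,dt<\infty$. As $\dot E$ is a continuous function of $u\ne0$, it vanishes at every nonzero limit point. The limit set is invariant, so by (9), $\psi$ is constant along the solution through such a point. Then $(I-1)\sin\psi=s$ makes $I$ constant too.

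The limit set is connected and consists of equilibria, of which there are finitely many. Hence the solution converges. The only equilibrium in $\{aV<0\}$ that is not a sink is the saddle in regime (ii), whose stable manifold has measure zero.

**Step 4: Almost every solution reaches $\{aV<0\}$.** Let $A$ be the set of initial points for which $aV>0$ at all times $t\ge0$. It is measurable and forward invariant. Let $J(t)=\exp\int_0^t\operatorname{div}F$ be the Jacobian determinant of the flow. On $A$, equation (7) gives
$$\frac d{dt}\frac{|V|}J=-\frac{2|a|s}J.\tag{11}$$
We show that $A$ has finite area, and then that it has zero area.

*(a) A lower bound on $|V|$.* Put $Z=(1+I)|V|$. By (7) and $\dot I\le4I$,
$$\dot Z\le(1+I)(6Z-2|a|s).$$
If $Z<|a|s/3$, then $Z$ reaches zero in finite time. Hence $|a|s/(3(1+I))\le|V|\le s+I$ on $A$.

*(b) Large solutions stay large.* Let $\Gamma=I-\log V$ if $a>0$, and $\Gamma=E$ if $a<0$. By (8) and (9), $\Gamma$ is non-decreasing on $A$ while $I\ge1$. By (a) and (10), there is a constant $C$ with $I/C-C\le\Gamma\le CI+C$ on $A$. So for every $I_1\ge1$ there is an $I_2$ such that solutions in $A$ with $I(0)\ge I_2$ satisfy $I(t)\ge I_1$ forever.

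*(c) Large solutions lie in a thin set.* Choose $\psi_0\in(0,\pi/3)$ with $\cos\psi_0>|a|$. Choose $I_1\ge4$ with $(I_1-1)\sin\psi_0>s$. Consider a solution in $A$ with $I(0)\ge I_2$.

Suppose $\psi$ ever lies in $[\psi_0,2\pi-\psi_0]$ modulo $2\pi$. By (6) it then enters $[\pi-\psi_0,\pi+\psi_0]$ and stays there. On that interval $I$ decays exponentially, contradicting (b). Hence $|\psi|<\psi_0$ modulo $2\pi$ at all times.

It follows that $I$ increases to infinity and that $\operatorname{div}F\ge I/2\ge\dot I/8$. So $J\ge e^{(I-I(0))/8}$ and $|V|/J\to0$. Also $J\ge e^{I(0)t/2}$. Integrating (11),
$$|V(0)|=2|a|s\int_0^\infty\frac{dt}J\le\frac{4s}{I(0)}.$$
Thus $A\cap\{I\ge I_2\}$ lies in $\{|\psi|<\psi_0,\ |\sin\psi-s/I|\le4s/I^2\}$. Area is a constant multiple of $dI\,d\psi$, so $|A|<\infty$.

*(d) Zero area.* Suppose that $A_0\subset A$ is bounded and has positive area. Forward invariance and Cauchy–Schwarz give, for every $t$,
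$$|A|\ge\int_{A_0}J(t)\ge|A_0|^2\Big/\int_{A_0}J(t)^{-1}.$$
So $\int_{A_0}J(t)^{-1}$ is bounded below uniformly in $t$. But (11) gives
$$\int_0^\infty\!\!\int_{A_0}J^{-1}\le\frac1{2|a|s}\int_{A_0}|V|<\infty,$$
a contradiction. Hence $|A|=0$. ∎

### A.2 Proof of Theorem 4.1

When $m_0=0$ we have $v_0=0$ and $\zeta_{-1}=-\zeta_0$, so $\xi_0=u_0/b$. Let $\Omega$ be the set of $u_0$ for which $u_0/b$ lies in the basin of a sink from Lemma 5.1. This set is open and has full measure. By splitting $K$, we may consider one sink $u_*$, with $u_*=0$ in regime (i).

Put $y=(y_1,y_2)=(u-\xi,\ v-V(\xi))$. System (4) takes the form
$$\xi^+=\xi+hf(\xi,y,h),\qquad y^+=G(\xi,y,h).$$
Here $f$ and $G$ are smooth, $f(\xi,0,0)=F(\xi)$, and
$$G(\xi,y,0)=\big(\beta y_1,\ \beta y_2+(1-\beta)[V(\xi+y_1)-V(\xi)]\big).\tag{12}$$

**Step 1: A basin independent of $h$.** The matrix $D_yG(u_*,0,0)$ has spectral radius $\beta$, and $F'(u_*)$ has eigenvalues with negative real part. We can therefore choose norms and $\mu>0$ such that, for small $h$,
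$$\|\mathrm{Id}+hF'(u_*)\|\le1-4\mu h,\qquad\|D_yG(u_*,0,0)\|\le1-4\mu.$$
Choose $M$ with $\|D_yf\|\le\mu M$ near $(u_*,0,0)$, and use the norm $\max\{\|\xi\|,M\|y\|\}$.

Note that $D_\xi G(u_*,0,0)=0$. By continuity, there is a ball $B$ about $(u_*,0)$, independent of small $h$, on which
$$\|\mathrm{Id}+hD_\xi f\|\le1-3\mu h,\qquad\|D_yG\|\le1-3\mu,\qquad M\|D_\xi G\|\le\mu.$$
The two components of the map thus have Lipschitz constants $1-2\mu h$ and $1-2\mu$ on $B$. They move the center by $O(h^2)$ and $O(h)$ respectively.

The map is therefore a contraction of $B$ that also preserves a concentric ball of radius $O(h)$. Its fixed point attracts $B$ and lies within $O(h)$ of $(u_*,0)$. In regime (i) the fixed point is exactly $(0,0)$.

**Step 2: Reaching the basin.** By compactness, there is a time $T$ at which all solutions of (5) from $K/b$ are within one eighth of the radius of $B$ from $u_*$. Let $R_1-1$ bound these solutions on $[0,T]$.

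As long as $|\xi_j|\le R_1$ for $j\le k$, system (4) gives $|u_k|\le R_1$ and $|v_k|\le s+R_1^2$. Then (12) gives $|y_k|=O(\bar\beta^k+h)$, where $\bar\beta=(1+\beta)/2$. Consequently
$$\xi_{k+1}=\xi_k+hF(\xi_k)+O(h\bar\beta^k+h^2).$$
The errors sum to $O(h)$ over $T/h$ steps. By the discrete Grönwall inequality, $\xi_k$ stays within $O(h)$ of the solution of (5), which also maintains the bound $R_1$. At step $\lfloor T/h\rfloor$ the state lies in the inner quarter of $B$.

The trajectory is therefore bounded, with $v_k\to V(u_*)+O(h)$ and $u_k\to u_*+O(h)$. Lemma 5.1 gives the stated limits. The claim about the loss follows from $L(w_k)=-gx_k+O(1)$.

**Step 3: Gradient errors.** An error of norm at most $\nu g=\nu s\varepsilon/\omega$ changes $f$ and $G$ by $O(\nu)$. After enlarging the bounds slightly, Step 2 holds with error $O(h+\nu)$. Inside $B$, the distance $r_k$ to the fixed point satisfies
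$$r_{k+1}\le\max\{(1-2\mu h)r_k+Ch\nu,\ (1-2\mu)r_k+C\nu\}.$$
For small $\nu$ the state remains in $B$, and $\limsup r_k=O(\nu)$.

**Step 4: Explosion.** For $a>1$, equation (3) and the triangle inequality give
$$|\zeta_{k+1}|-|\zeta_k|\ge\beta\big(|\zeta_k|-|\zeta_{k-1}|\big)+(1-\beta)h(a-1)|\zeta_k|.$$
Since $|\zeta_0|=|\zeta_{-1}|>0$, induction gives exponential growth. ∎

## B Proofs for the Reversal Radius and the Ascent Bound

### B.1 Proof of Lemma 5.2

Choose $u$ with $u^2=Ie^{i\psi}$, where $\eta\varepsilon e^{-i\psi}=p+in$. Substitute $x_k=k\theta/\omega$ and $z_k=(-e^{i\theta})^ku/\omega$ into (2). The two components reduce to
$$\eta\lambda+\eta\varepsilon e^{-i\psi}=\frac{1+c}b+in,\qquad\theta=\eta\omega g+In.$$
Both hold by hypothesis.

Let $Q(x,z)=(x,-e^{i\theta}z)$, and write perturbations of $w_k$ as $Q^k\chi_k$. The linearization of (2) is
$$Q\chi_{k+1}-(1+\beta)\chi_k+\beta Q^{-1}\chi_{k-1}+\alpha\nabla^2L(w_0)\chi_k=0.$$
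Substitute $\chi_k=\mu^k\chi$ and set
$$\ell=1-\frac{\mu+\beta/\mu}{1+\beta},\qquad j=\frac{\mu-\beta/\mu}{1+\beta},\qquad\text{so that}\quad j^2=b^2+\ell(\ell-2).$$
Use the orthonormal basis $(1,0)$, $(0,u/|u|)$, $(0,iu/|u|)$ and the Hessian formula (13) below. After division by $1+\beta$, the matrix acting on $\chi$ is
$$\begin{pmatrix}-\ell-2bIp&-2b\sqrt I\,n&2b\sqrt I\,p\\-2b\sqrt I\,n&c\ell&(b+j)n\\2b\sqrt I\,p&(b-j)n&c\ell-2bp\end{pmatrix}.$$
Its lower right minor is $\ell(\ell-2bpc-2n^2)$. The other terms of the determinant sum to $-4b^2Ic\,\ell\,(p^2+n^2)$. So the determinant is $-\ell q(\ell)$.

The six multipliers are therefore the roots of
$$\mu^2-(1+\beta)(1-\ell)\mu+\beta=0,$$
where $\ell$ runs over $0$ and the two roots of $q$. The value $\ell=0$ gives $\mu=1$ and $\mu=\beta$. Each $\ell\in(0,2)$ gives two multipliers inside the unit disk.

In the coordinates $(x_k,u_k,u_{k-1},v_k)$, the last five real variables evolve autonomously, and the orbit is a fixed point for them. The multiplier $1$ belongs to $x_k$. That fixed point is thus asymptotically stable. ∎

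**The example of Section 4.2.** Here $b=1/19$, $\theta=-\pi/3$, $p=0$ and $I=4\pi/(3\sqrt3)<5/2$. The polynomial $q(\ell)=\ell^2-\frac32\ell+\frac{3I}{722}$ has both roots in $(0,2)$. With $R^2=5/2$, bound (1) gives $\eta\|\nabla^2L\|\le28.5+7\sqrt3/2<35$.

### B.2 Proof of Lemma 5.3

Define the trapezoidal error
$$\tau(w,w')=L(w')-L(w)-\tfrac12\langle\nabla L(w)+\nabla L(w'),w'-w\rangle.$$
Equation (2) reads $-\alpha g_k=(1-\beta)\bar\Delta_k+\frac{1+\beta}2(\Delta_{k+1}-\Delta_k)$. Therefore
$$-\langle g_k,\bar\Delta_k\rangle=\frac1\eta\|\bar\Delta_k\|^2+\frac{\lambda_c}8\big(\|\Delta_{k+1}\|^2-\|\Delta_k\|^2\big).$$
Add two consecutive trapezoidal errors and substitute this identity. Since $\tau$ is antisymmetric, the result is
$$\Psi_{k+1}-\Psi_k+\frac1\eta\|\bar\Delta_k\|^2=\frac12\big[\tau(w_{k-1},w_k)-\tau(w_{k+1},w_k)\big].$$

The segment from $w_{k-1}$ to $w_{k+1}$ has length $2\|\bar\Delta_k\|$. On it,
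$$\nabla_w\tau(w,w_k)=\tfrac12\big[\nabla L(w_k)-\nabla L(w)-\nabla^2L(w)(w_k-w)\big].$$
This has norm at most $\frac\rho4\|w_k-w\|^2$ in the first case of the lemma, and at most $\delta\|w_k-w\|$ in the second. Integrating along the segment and using convexity of the norm proves both bounds. ∎

### B.3 Proof of Theorem 4.2

**Step 1: Lower bound.** On the tube, $\nabla L$ is bounded and $L=-gx+O(1)$. So the steps are bounded and $\Psi_k=-gx_k+O(1)$. All sums below run over $1\le k<m$, and the $O(1)$ terms are uniform in $m$.

Difference (2), take the inner product with $\Delta_k$, and use $\nabla^2L\preceq(\lambda+\delta)\mathrm{Id}$. This gives
$$\langle\Delta_{k+1},\Delta_k\rangle+\beta\langle\Delta_k,\Delta_{k-1}\rangle\ge\big(1+\beta-\alpha(\lambda+\delta)\big)\|\Delta_k\|^2.$$
Summing,
$$\sum\|\bar\Delta_k\|^2=\frac12\sum\big(\|\Delta_k\|^2+\langle\Delta_k,\Delta_{k+1}\rangle\big)+O(1)\ge\Big(1-\frac{\lambda+\delta}{\lambda_c}\Big)\sum\|\Delta_k\|^2-O(1).$$
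In Lemma 5.3, use $e_k\|\bar\Delta_k\|\le\|\bar\Delta_k\|^2/(2\eta)+\eta e_k^2/2$. We obtain
$$\Psi_m\le O(1)-\frac1{2\eta}\Big(1-\frac{\lambda+\delta}{\lambda_c}-\eta^2\delta^2\Big)\sum\|\Delta_k\|^2.$$
If $\delta\le\Lambda/2$, the bracket is positive. Then $x_m$ is bounded below.

**Step 2: First upper bound.** Apply Theorem 4.1(iii) with mean sharpness $\lambda_c+\varepsilon/2$ and $\omega=\varepsilon/g$, so that $a=1/2$ and $s=1$. Letting $\varepsilon\to0$ in (1) gives $\delta_\star\le\lambda_c-\lambda$. The orbits are attracting by Step 1 of Appendix A.2.

It remains to prove $\eta\delta_\star\le100\sqrt{1-\lambda/\lambda_c}$. Define $\vartheta_0\in(0,\pi)$ by $\sin(\vartheta_0/2)=\sqrt{1-\lambda/\lambda_c}$, so that $\eta\lambda=(1+\cos\vartheta_0)/b$. If $b>\vartheta_0/100$, then
$$\eta(\lambda_c-\lambda)=\frac2b\sin^2\frac{\vartheta_0}2\le100\sin\frac{\vartheta_0}2,$$
and we are done. Assume from now on that $b\le\vartheta_0/100$.

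**Step 3: An orbit with velocity $-g$.** Choose $\vartheta\in\{\vartheta_0,\vartheta_0-3b\}$ outside $[\frac\pi2,\frac\pi2+2b]\cup[\pi-2b,\pi]$. Then $b\le\vartheta/97$ and $2b\vartheta<1/5$. Put $\sigma=\sin\vartheta$ and $c=\cos\vartheta$.

Consider the twisted valley with parameters $\lambda',\varepsilon,\omega$ given by
$$\eta\lambda'=\frac{1+c}b+\sigma,\qquad\eta\varepsilon=\sqrt2\,\sigma,\qquad\eta\omega g=\vartheta.$$
Here $\varepsilon<\lambda'$, because $(1+c)/\sigma=\tan\frac{\pi-\vartheta}2>b$. Lemma 5.2 applies with $\theta=-\vartheta$, $p=-\sigma$ and $I=2\vartheta/\sigma$. Its orbit has river velocity $-g$, and
$$q(\ell)=(\ell-4b\vartheta)(\ell-2\sigma^2+2b\sigma c)+16b^2\vartheta\sigma c.$$

We check that both roots lie in $(0,2)$.

- We have $q(0)=8b\vartheta\sigma(\sigma+bc)>0$. For $c<0$ this uses $\sigma/|c|=\tan(\pi-\vartheta)>2b$.
- We have $q(2)=4c\big[(1-2b\vartheta)c+(1+2b\vartheta)b\sigma\big]>0$. For $c<0$ this uses $|c|/\sigma>2b$ and $(1+2b\vartheta)/(1-2b\vartheta)<3/2$.
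- If $c<0$, then $q(4b\vartheta)<0$.
- If $c>0$, then $\vartheta\le\pi\sigma/2$ and $b\le\sigma/60$. Hence $q(\sigma^2)\le(-0.89\cdot0.96+0.01)\sigma^4<0$.

So the orbit is attracting.

**Step 4: Size of the perturbation.** On the tube with $R^2=2I$, bound (1) gives
$$\eta\|\nabla^2L-\operatorname{diag}(0,\lambda',\lambda')\|\le2\sqrt2(\sigma+4\vartheta)\le15\vartheta_0.$$
Also $\eta|\lambda'-\lambda|\le|\cos\vartheta-\cos\vartheta_0|/b+\sigma\le4\vartheta_0$. Hence $\eta\delta_\star\le19\vartheta_0\le60\sin(\vartheta_0/2)$. ∎

### B.4 Proof of Theorem 4.3

The gradient and the steps are bounded, so $\Psi_k=L(w_k)+O(1)$. By discarding finitely many steps and increasing $D$ by an arbitrarily small amount, we may assume $\|\Delta_k\|\le D$. Lemma 5.3 then gives
$$\Psi_{k+1}-\Psi_k\le\varphi(\|\bar\Delta_k\|),\qquad\varphi(r)=-\frac{r^2}\eta+\frac{\rho D^2r}4\le\frac{\eta\rho^2D^4}{64}.$$
This proves the first bound.

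Let $g_{\min}=\inf_{\mathcal U}\|\nabla L\|$. By (2), $\bar\Delta_k-\beta\bar\Delta_{k-1}=-\alpha(g_k+g_{k-1})/2$. The averaged gradient is within $\rho D^2/8$ of the gradient at the midpoint, so
$$\|\bar\Delta_k\|+\beta\|\bar\Delta_{k-1}\|\ge\alpha(g_{\min}-\rho D^2/8).$$
The running average of $\|\bar\Delta_k\|$ therefore has lower limit at least $b\eta(g_{\min}-\rho D^2/8)$. Under the slope condition this exceeds $\eta\rho D^2/4$, beyond which the concave function $\varphi$ is negative and decreasing. Jensen's inequality proves the second claim.

For optimality, take the limiting orbit of Theorem 4.1 with $a=1/2$, $s=1$ and $h$ small. It has $\omega^2|z_k|^2=1+2/\sqrt3+O(h)$, so it lies in $\mathcal U_2$ and has $D\le3/\omega$. By (1) we may take $\rho=30\varepsilon\omega$, which gives $\rho D^2\le270g$.

Along this orbit the loss rises by $(\sqrt3/2+O(h))\eta g^2$ per step. This is at least an absolute constant times $\eta\rho^2D^4$. Appendix C shows that $\inf_{\mathcal U_2}\|\nabla L\|=g$, so ascent occurs on a slope of at least $\rho D^2/270$. ∎

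## C Technical Lemmas

**Proof of (1).** Let $W=\frac12\operatorname{Re}(e^{-2i\omega x}z^2)$. Its derivatives along a unit vector $(\chi_0,\chi)\in\mathbb R\times\mathbb C$ are
$$W''=\operatorname{Re}\big[e^{-2i\omega x}(\chi^2-4i\omega\chi_0z\chi-2\omega^2\chi_0^2z^2)\big],\tag{13}$$
$$W'''=\omega\chi_0\operatorname{Re}\big[e^{-2i\omega x}(-6i\chi^2-12\omega\chi_0z\chi+4i\omega^2\chi_0^2z^2)\big].$$
On $\mathcal U_R$, these are bounded by $2(|\chi|+R|\chi_0|)^2$ and $6\omega(|\chi|+R|\chi_0|)^2$ respectively, and $(|\chi|+R|\chi_0|)^2\le1+R^2$. By Banach's theorem, a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. This proves (1). ∎

**The assumptions of [2].** Fix $R$ and $s$, and let $\varepsilon/\lambda$ be small. Set
$$\gamma_{\max}=\lambda+2\varepsilon(1+R^2),\quad\gamma=\frac{\gamma_{\max}}{200},\quad g_{\max}=\frac{2\lambda R}\omega,\quad\kappa=C_R\frac\varepsilon\lambda,\quad\gamma_{\rm flat}=\kappa\gamma,$$
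with $C_R$ large. Their scale conditions $\kappa\gamma\le\gamma_{\rm flat}\le\kappa^{1/2}\gamma_{\max}$ and $\kappa^{1/32}\gamma_{\max}\le\gamma\le\gamma_{\max}/200$ hold, and $\|\nabla L\|\le g_{\max}$ on $\mathcal U_R$. By (1), the ordered Hessian eigenvalues and the third derivative satisfy
$$\lambda_1\le\gamma_{\max},\quad\lambda_2>\gamma+4\gamma_{\rm flat},\quad|\lambda_3|<\gamma_{\rm flat},\quad\|\nabla^3L\|\le\frac{\kappa\gamma^2}{2g_{\max}}.$$
The eigengap then bounds the derivative of the flat eigenvector by $\kappa\gamma/(2g_{\max})$.

For uniqueness of the river, suppose $\nabla^2L\,\nabla L=\lambda_3\nabla L$. The $z$-component reads
$$(\nabla_z^2L-\lambda_3)\nabla_zL=-\partial_xL\,\partial_x\nabla_zL.$$
The left side has norm at least $\lambda^2|z|/2$, and the right side at most $2\varepsilon^2(s+R^2)|z|$. So $z=0$. Finally,
$$\|\nabla L\|^2\ge g^2+(\lambda_-^2-2s\varepsilon^2)|z|^2\ge g^2.$$

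**The radius condition of [2].** That paper also asks for the ball of radius $6g_{\max}/\gamma$ about each river point to lie in the region where $\|\nabla L\|\le g_{\max}$. This is incompatible with its other assumptions. Along the diameter in a sharp eigendirection, the second derivative is at least $(1-3\kappa)\gamma\ge\gamma/2$. The directional derivative therefore changes by at least $6g_{\max}$, while the gradient bound allows only $2g_{\max}$. We use the tube $\mathcal U_R$ in place of this condition.
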